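# Locally adaptive fitting of nonstationary time series: a short proof and a corrected cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahlhaus and Neumann (2001) estimate the parameter curves of a time-varying spectral model by local Whittle fits at a resolution level $j^*$, followed by wavelet thresholding. We give a short, elementary proof of a Besov risk bound for this estimator. We use their assumptions: a Lipschitz transfer function, geometric mixing, finite moments and a regular model. Two conditions on which their proof relies, a compact parameter set and summability of the model's Fourier coefficients, are made explicit. For $T^{1/4}\lesssim 2^{j^*}\lesssim T^{1-\delta}$ we obtain their bound plus a term $(2^{j^*}/T)^2$. For $2^{j^*}\asymp T^{1/2}$ this gives their rate in all of their smoothness classes. Some additional term is unavoidable: for $2^{j^*}\asymp T^{1-\gamma}$ with $0<\gamma<1/3$, which they allow, the published bound fails in sufficiently smooth classes.

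*MSC:* primary 62M10; secondary 62G05

*Keywords:* Locally stationary processes; Preperiodogram; Strong mixing; Wavelet thresholding; Whittle likelihood

## 1. Introduction

A time series $X_1,\dots,X_T$ whose dependence structure changes slowly can be described by a parametric spectral density $f_{\theta(u)}$, with a parameter that varies in rescaled time $u=t/T$. Time-varying ARMA models are the standard example. The model need not be correct, and the target is the curve $\theta_0=(\theta_0^{(1)},\dots,\theta_0^{(p)})'$ that fits best in the Kullback–Leibler sense.

Dahlhaus and Neumann (2001), cited below as DN, fit the model to the preperiodogram on intervals whose length is of order $2^{-j^*}$. They convert the fits into wavelet coefficients and threshold these. Their main result, Theorem 4.1, asserts that

$$
\mathbb E\|\hat\theta^{(i)}-\theta_0^{(i)}\|^2=O\big((\log T/T)^{2m_i/(2m_i+1)}+2^{-2j^*s}\big). \tag{1.1}
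$$

Here $\theta_0^{(i)}$ lies in a Besov ball with indices $(m_i,p_i,q_i)$, $s_i=m_i+1/2-\max\{1/2,1/p_i\}$ and $s=\min_i s_i$. Their cut-off is $2^{j^*}\asymp T^{1-\gamma}$ with $0<\gamma\le1/3$. Their argument uses cumulants of all orders, large deviations for quadratic forms, a grid over the parameter space and a comparison with Gaussian thresholding risks.

Under assumptions (A1)–(A5) below, and for $T^{1/4}\lesssim2^{j^*}\lesssim T^{1-\delta}$, we prove for the same estimator that

$$
\mathbb E\|\hat\theta^{(i)}-\theta_0^{(i)}\|^2=O\big((\log T/T)^{2m_i/(2m_i+1)}+2^{-2j^*\max\{s_i,1\}}+(2^{j^*}/T)^2\big). \tag{1.2}
$$

The assumptions are those of DN, with two tacit conditions spelled out (Remark 1). With $2^{j^*}\asymp T^{1/2}$, a choice that requires no knowledge of the smoothness, only the first term remains. Each component then attains the rate claimed by DN, in every class they consider.

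We do not prove (1.1) for all the cut-offs of DN, because in that generality it is false. It holds for $\gamma=1/3$, $m_i=1$, by (1.2). It fails, for every admissible wavelet basis, whenever $3\gamma<2m_i/(2m_i+1)$. For the remaining pairs $(\gamma,m_i)$ it fails unless a certain constant of the basis vanishes, and we have not evaluated that constant. The cause is the bias of nonlinear fits to few observations, which thresholding does not remove.

The proof of (1.2) rests on four observations.

1. The assumptions force $\theta_0$ to be Lipschitz. Each local fit can therefore be compared with a constant, and no auxiliary population minimizer is needed.
2. After one integration by parts, a single random variable controls the noise in a local criterion for all candidate curves. The linearization of the fit becomes a deterministic inequality.
3. The preperiodogram can be treated one lag at a time, so tail bounds are needed only for weighted sums of a mixing sequence.
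4. Thresholding is stable under perturbations in $\ell_2$, so the remainder need not be examined coefficient by coefficient.

The only results on dependent variables that we quote are two classical covariance inequalities.

Several ingredients have precedents. The scheme of a basic inequality followed by an expansion of the score is standard and is also that of DN, who split by lags when treating the estimated mean. For autoregressions fitted by least squares, Dahlhaus et al. (1999) already use a cut-off of order $T^{1/2}$. Brown et al. (2008) threshold local medians in regression. They decompose the coefficients into signal, noise and small remainders, and note in their Remark 3 that the bias of the local medians can dominate the risk. Deterministic bounds for thresholding go back to Donoho et al. (1995) and Delyon and Juditsky (1996). Integration by parts is an old route to uniform bounds (Nadaraya, 1965). Dahlhaus and Polonik (2009) simplify the analysis of kernel-weighted Whittle estimates by an entropy-based maximal inequality, but for linear processes under stronger moment conditions. We know of no published argument for (1.1) other than that of DN.

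Section 2 introduces the process and gives the bounds we need for the preperiodogram. Section 3 defines and linearizes the local fits. Section 4 contains the risk bound and the counterexample. Two inequalities for mixing sequences are proved in Appendix A, and everything else in Appendix B.

## 2. Tools for a local analysis of the preperiodogram

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ for random variables. Positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions and, where one occurs, on the moment order $q$. Throughout, $T$ is large and $\delta>0$ is fixed.

### 2.1. The process and its mean

We make the following assumptions on $X_t=X_{t,T}$.

**(A1)** The process is locally stationary in the sense of Dahlhaus (1997). In particular,
$$
X_t=\mu(t/T)+\int_{-\pi}^{\pi}A^o_{t,T}(\lambda)e^{\mathrm i\lambda t}\,d\xi(\lambda),\qquad \sup_{t,\lambda}|A^o_{t,T}(\lambda)-A(t/T,\lambda)|\le C/T,
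$$
where $\xi$ is centred with orthonormal increments. The function $A(u,\lambda)$ is bounded, and Lipschitz in $u$ uniformly in $\lambda$.

**(A2)** $\sup_{t,T}\|X_t\|_q<\infty$ for all $q<\infty$, and the strong mixing coefficients satisfy $\alpha(k)\le C_1e^{-C_2k}$ uniformly in $T$.

**(A3)** For some $\nu\ge1$, $\mu$ has a bounded $\nu$th derivative. It is estimated by the Gasser–Müller estimator $\tilde\mu$, with bounded kernels of order $\nu$ (boundary kernels near 0 and 1) and a bandwidth $b$ such that $(Tb)^{-1}+b^{2\nu}=O(T^{-1/2})$.

The bandwidth condition is the one in Theorem 3.1 of DN. Put
$$
Y_t=X_t-\mu(t/T),\qquad e_t=\tilde\mu(t/T)-\mu(t/T),\qquad \hat Y_t=Y_t-e_t,
$$
and let all three vanish for $t\notin\{1,\dots,T\}$. The kernel weights are $O(1/(Tb))$ and the bias of $\tilde\mu$ is $O(b^\nu+1/T)$. Hence

$$
e_t=\mathbb Ee_t+\sum_vW_{tv}Y_v,\qquad |\mathbb Ee_t|\le CT^{-1/4},\qquad \max_v|W_{tv}|+\sum_vW_{tv}^2\le CT^{-1/2}. \tag{2.1}
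$$

This is all we use about $\tilde\mu$.

The time-varying spectral density is $f(u,\lambda)=|A(u,\lambda)|^2$. The local covariances $r_h(u)=\int_{-\pi}^\pi f(u,\lambda)e^{\mathrm ih\lambda}d\lambda$ are bounded and Lipschitz in $u$, uniformly in $h$.

### 2.2. The preperiodogram, lag by lag

For $u\in[0,1]$ and $h\in\mathbb Z$ let $t^\pm=\lfloor uT+1/2\pm h/2\rfloor$, so that $t^+-t^-=h$. The preperiodogram of Neumann and von Sachs (1997) is
$$
J(u,\lambda)=\frac1{2\pi}\sum_h\hat Y_{t^-}\hat Y_{t^+}e^{-\mathrm ih\lambda}.
$$
We split its error at lag $h$ as
$$
\varepsilon_h(u)=\hat Y_{t^-}\hat Y_{t^+}-r_h(u)=Z_h(u)+M_h(u)+B_h(u),
$$
where
$$
\begin{aligned}
Z_h(u)&=Y_{t^-}Y_{t^+}-\mathbb EY_{t^-}Y_{t^+},\\
M_h(u)&=e_{t^-}e_{t^+}-e_{t^-}Y_{t^+}-Y_{t^-}e_{t^+},\\
B_h(u)&=\mathbb EY_{t^-}Y_{t^+}-r_h(u).
\end{aligned}
$$
These are the centred noise, the effect of estimating the mean, and the bias.

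**Lemma 2.1.** *Suppose that (A1)–(A3) hold, and let $2\le q<\infty$. The following bounds are uniform in $h$.*

(i) *There is a constant $K_0$ such that, for nonrandom $F$ with $\|F\|\le1$ and $\sup|F|\le CT^{(1-\delta)/2}$,*
$$
\|\langle F,Z_h\rangle\|_q\le C\frac{1+|h|}{\sqrt T},\qquad
\Big\|\Big(|\langle F,Z_h\rangle|-K_0(1+|h|)\sqrt{\tfrac{\log T}{T}}\Big)_+\Big\|_2\le C\frac{1+|h|}{T}.
$$

(ii) *$\sup_u\|M_h(u)\|_q\le CT^{-1/4}$. If $\Delta\subset[0,1]$ is an interval of length $w$ and $F$ is nonrandom with $|F|\le1$, then*
$$
\Big\|\frac1w\int_\Delta FM_h\Big\|_2\le C\Big(\frac1{\sqrt T}+\frac1{Tw}\Big).
$$

(iii) $\int_0^1(|B_h|+B_h^2)\le C(1+|h|)/T$.

The factors $1+|h|$ are crude, but the summability condition of the next section absorbs them.

## 3. Linearizing the semiparametric fit

### 3.1. The model and its best parameter curve

Let $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$, be positive, even spectral densities. Define
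$$
L(u,\theta)=\int_{-\pi}^\pi\Big\{\log f_\theta(\lambda)+\frac{f(u,\lambda)}{f_\theta(\lambda)}\Big\}d\lambda,\qquad \theta_0(u)=\arg\min_{\theta\in\Theta}L(u,\theta),
$$
$$
c_h(\theta)=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{-\mathrm ih\lambda}}{f_\theta(\lambda)}\,d\lambda,\qquad \Gamma_h=\sup_{\Theta}\big(|c_h|+|\nabla c_h|+|\nabla^2c_h|\big),
$$
where $\nabla$ denotes differentiation in $\theta$. We assume the following, uniformly in $u$.

**(A4)**

(i) $f_\theta$ is four times differentiable in $\theta$, the set $\Theta$ is compact, and $\sum_h(1+|h|)\Gamma_h<\infty$.

(ii) $\Theta$ contains the ball of a fixed radius $\eta_0>0$ around $\theta_0(u)$.

(iii) $L(u,\theta)-L(u,\theta_0(u))\asymp|\theta-\theta_0(u)|^2$ on $\Theta$.

(iv) $\nabla^2L(u,\theta)$ is Lipschitz in $\theta$.

**Remark 1.** DN do not list compactness and summability in their (A4), but their proof uses both. Compactness enters at their (B.7). Summability with weight $|h|$ is a hypothesis of their Lemma 2.1, which their (B.7), (B.14) and (B.16) require for $1/f_\theta$ and its first two derivatives as $\theta$ varies. It holds, for example, for compact families of causal, invertible ARMA models. Their convexity condition (A4)(v) is not needed here.

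Put
$$
H(u)=\nabla^2L(u,\theta_0(u)),\qquad \omega_h(u)=-H(u)^{-1}\nabla c_h(\theta_0(u)).
$$

**Lemma 3.1.** *Suppose that (A1) and (A4) hold. Then $\theta_0$, $H$ and $H^{-1}$ are bounded and Lipschitz on $[0,1]$, and $\sup|\omega_h|+\operatorname{Lip}(\omega_h)\le C\Gamma_h$.*

### 3.2. The empirical wavelet coefficients

As in DN, $\{\phi_{l,k}\}\cup\{\psi_{j,k}\}_{j\ge l}$ is the orthonormal basis of $L_2[0,1]$ due to Meyer (1991), generated by functions $\phi$ and $\psi$ with the following properties.

**(A5)** $\phi$ and $\psi$ are compactly supported and of class $C^r$, where $r>\max_im_i\ge1$. Moreover, $\int\phi=1$ and $\int x^k\psi(x)\,dx=0$ for $0\le k\le r$.

Let $\operatorname{supp}\phi=[0,N+1]$. At level $j$ there are $2^j+N$ functions $\phi_{j,k}$ and $2^j$ functions $\psi_{j,k}$. All are bounded by $C2^{j/2}$ and supported in intervals of length at most $C2^{-j}$. The span $V_j$ of the $\phi_{j,k}$ contains the constants, so $\int\psi_{j,k}=0$.

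Choose a level $j^*$ with

$$
cT^{1/4}\le2^{j^*}\le CT^{1-\delta},\qquad\text{and put}\quad n=T2^{-j^*},\quad w=(N+1)2^{-j^*}. \tag{3.1}
$$

This range includes all cut-offs considered by DN. The number $n$ is the effective sample size of one local fit.

Let $\mathcal S$ be the span of the integer translates of $\phi$, restricted to $[0,N+1]$. It is a finite-dimensional space of $C^1$ functions and contains the constants. The function $\phi$ and Meyer's $2N$ boundary functions form an orthonormal basis of it. For each interval $\Delta=2^{-j^*}[k,k+N+1]\subset[0,1]$ with integer $k$, let $\mathcal S_\Delta$ be the rescaled copy of $\mathcal S$ on $\Delta$. The local fit $g_\Delta$ is any measurable minimizer of

$$
\int_\Delta\int_{-\pi}^\pi\Big\{\log f_{g(u)}(\lambda)+\frac{J(u,\lambda)}{f_{g(u)}(\lambda)}\Big\}d\lambda\,du
=\int_\Delta\Big\{L(u,g(u))+\sum_hc_h(g(u))\,\varepsilon_h(u)\Big\}du \tag{3.2}
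$$

over all $g\in\mathcal S_\Delta^p$ with values in $\Theta$.

Each $\phi_{j^*,k}$ is supported in one of these intervals, $\Delta(k)$, and belongs to $\mathcal S_{\Delta(k)}$. For an interior function $\Delta(k)$ is its support, and for a boundary function it is the first or the last interval. Set
$$
\tilde\alpha_{j^*,k}=\int_{\Delta(k)}\phi_{j^*,k}\,g_{\Delta(k)},\qquad \tilde\theta=\sum_k\tilde\alpha_{j^*,k}\,\phi_{j^*,k}.
$$
The empirical coefficients in (3.7)–(3.9) and (3.13) of DN are exactly the wavelet coefficients of $\tilde\theta$.

**Theorem 3.1.** *Suppose that (A1)–(A5) and (3.1) hold. Let $\zeta=\sum_h\omega_hZ_h$, and let $P$ be the orthogonal projection onto $V_{j^*}$, applied componentwise. Then*
$$
\tilde\theta=P(\theta_0+\zeta)+R,\qquad \mathbb E\|R\|^2\le C(T^{-1}+n^{-2}).
$$

Up to the remainder $R$, the local fits thus amount to observing $\theta_0$ with additive noise $\zeta$.

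## 4. The risk of the thresholded estimator

Let $\delta^{(\cdot)}(y,\lambda)$ be either the hard rule $y\,1\{|y|\ge\lambda\}$ or the soft rule $\operatorname{sgn}(y)(|y|-\lambda)_+$. With $\lambda_T=K\sqrt{\log T/T}$, the estimator of DN is
$$
\hat\theta^{(i)}=\sum_k\langle\tilde\theta^{(i)},\phi_{l,k}\rangle\phi_{l,k}+\sum_{l\le j<j^*}\sum_k\delta^{(\cdot)}\big(\langle\tilde\theta^{(i)},\psi_{j,k}\rangle,\lambda_T\big)\psi_{j,k}.
$$
Let $\mathcal F_i$ be their Besov ball, with $m_i\ge1$, $1\le p_i,q_i\le\infty$ and $m_i>1/p_i$. We only use that the wavelet coefficients of its members satisfy

$$
\|(\beta_{j,k})_k\|_{\ell_{p_i}}\le C\,2^{-j(m_i+1/2-1/p_i)},\qquad j\ge l. \tag{4.1}
$$

**Theorem 4.1.** *Suppose that (A1)–(A5) and (3.1) hold, that $\theta_0^{(i)}\in\mathcal F_i$, and that $K$ is a sufficiently large constant. Then*
$$
\mathbb E\|\hat\theta^{(i)}-\theta_0^{(i)}\|^2\le C\Big\{\Big(\frac{\log T}T\Big)^{2m_i/(2m_i+1)}+2^{-2j^*\max\{s_i,1\}}+\Big(\frac{2^{j^*}}T\Big)^2\Big\}.
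$$
*In particular, (1.1) holds if also $2^{j^*}=O(T^{(m_i+1)/(2m_i+1)})$.*

One cut-off serves all smoothness classes. Since $\hat\theta(u)$ may leave $\Theta$, let $\bar\theta(u)$ be a nearest point of $\Theta$.

**Corollary 4.1.** *Suppose that the assumptions of Theorem 4.1 hold for all $i$, and that $2^{j^*}\asymp T^{1/2}$. Then, for all $i$,*
$$
\mathbb E\|\hat\theta^{(i)}-\theta_0^{(i)}\|^2=O\big((\log T/T)^{2m_i/(2m_i+1)}\big).
$$
*With $m=\min_im_i$, moreover,*
$$
\mathbb E\int_0^1\{L(u,\bar\theta(u))-L(u,\theta_0(u))\}\,du=O\big((\log T/T)^{2m/(2m+1)}\big).
$$

Indeed, the last two terms in Theorem 4.1 are now $O(1/T)$. The second claim follows from (A4)(iii) and $|\bar\theta-\theta_0|\le2|\hat\theta-\theta_0|$.

### 4.1. Why the cut-off must be restricted

The results above do not depend on this subsection. Let $Q(x,y)$ be the kernel of the orthogonal projection of $L_2[0,N+1]$ onto $\mathcal S$, and put
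$$
\kappa(a)=\int_0^{N+1}\phi(x)\,Q(x,x)^a\,dx.
$$

**Proposition 4.1.** *Let $a=1$ or $3/2<a<2$. Let the $X_t$ be independent, with values $\pm1$ equally likely, and fit the model*
$$
1/f_\theta(\lambda)=2\pi\big(2+\theta|\theta|^{2a}+2\theta\cos\lambda\big),\qquad|\theta|\le\tau.
$$
*For small $\tau>0$, (A1), (A2), (A4) and condition (A4)(v) of DN hold, with $\mu\equiv0$ and $\theta_0\equiv0$. Suppose further that $\tilde\mu$ and the basis are as in (A3) and (A5), that $n\ge cT^\delta$ and that $n^{2a}=o(T)$. Then, for any threshold,*
$$
\mathbb E\|\hat\theta-\theta_0\|^2\ge\big(C_a^2\,\kappa(a)^2+o(1)\big)\,n^{-2a},
$$
*where $C_a>0$ depends only on $a$.*

**Corollary 4.2.** *Let $m\ge1$, $0<3\gamma<2m/(2m+1)$ and $2^{j^*}\asymp T^{1-\gamma}$. For every basis satisfying (A5), there are a process and a one-parameter model satisfying (A1)–(A4) and (A4)(v) of DN for which (1.1) is false, with $(m_1,p_1,q_1)=(m,2,2)$.*

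**Remark 2.** If $\kappa(1)\ne0$, the case $a=1$ shows that the term $(2^{j^*}/T)^2$ in Theorem 4.1 has the exact order when $2^{j^*}/T^{1/2}\to\infty$. Then (1.1) fails for every pair $(\gamma,m)$ allowed by DN except $(1/3,1)$.

**Remark 3.** The gap in DN is at their (B.21). The remainder of a coefficient at level $j$ is bounded there by a multiple of $2^{j^*-j/2}T^{-1}\log T$ and then neglected. At coarse levels this bound exceeds $T^{-1/3}$ when $2^{j^*}\ge T^{2/3}$, whereas the noise is of order $T^{-1/2}$.

## Appendix A. Two inequalities for mixing sequences

Let $U$ and $V$ be measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. The inequalities of Ibragimov and Davydov (see Doukhan, 1994, Section 1.2.2) state that

$$
|\operatorname{cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty,\qquad|\operatorname{cov}(U,V)|\le8\alpha^{1/2}\|U\|_4\|V\|_4. \tag{A.1}
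$$

By the second one, a centred sequence $U_t$ satisfying (A2) has geometrically decaying covariances. Hence there is a constant $v_0$ such that, for all real $a_t$,

$$
\mathbb E\Big(\sum a_tU_t\Big)^2\le v_0\sum a_t^2. \tag{A.2}
$$

The next lemma is a weak inequality of Fuk–Nagaev type; compare Rio (2000, Theorem 6.2). We prove it directly, by Bernstein's blocks and a stopping time.

**Lemma A.1.** *Let $U_1,U_2,\dots$ be at most $T$ centred variables satisfying (A2). Let $\sum a_t^2\le1$ and $\max|a_t|\le CT^{-\eta}$ for a fixed $\eta>0$, and put $S=\sum a_tU_t$. Then $\|S\|_q\le C$ for each $q<\infty$, and for some constant $K_0$,*
$$
\mathbb E\big(|S|-K_0\sqrt{\log T}\big)_+^2\le C/T.
$$

**Proof.** Fix $1\le x\le\log T$. Cut the indices into consecutive blocks of length $B=\lceil T^{\eta/2}\rceil$, and let $S_1,S_2,\dots$ be the sums of $a_tU_t$ over the odd-numbered blocks. Since $\|S_i\|_q\le CT^{-\eta/2}$ for every $q$, Markov's inequality gives $\mathbb P(\max_ixS_i>1)=O(T^{-D})$ for every $D$.

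Put $V_i=\min\{xS_i,1\}$. As $e^{\min\{z,1\}}\le1+z+z^2$ for all real $z$, we have $\mathbb Ee^{V_i}\le1+x^2\mathbb ES_i^2$. Let $y=(v_0+1)x^2$, and let $\sigma$ be the first $i$ with $V_1+\dots+V_i>y$. Define $G_0=1$ and $G_i=\exp(V_1+\dots+V_{\min\{i,\sigma\}})$. Then
$$
G_i-G_{i-1}=1\{\sigma\ge i\}\,G_{i-1}\,(e^{V_i}-1).
$$
The factor $1\{\sigma\ge i\}G_{i-1}$ lies in $[0,e^y]$ and depends only on earlier odd blocks. By (A.1),
$$
\mathbb EG_i\le(1+x^2\mathbb ES_i^2)\,\mathbb EG_{i-1}+4e^{y+1}\alpha(B).
$$
Iterating and using (A.2), we get
$$
\mathbb EG_i\le e^{v_0x^2}\big(1+4Te^{y+1}\alpha(B)\big)\le Ce^{v_0x^2},
$$
because $y=O(\log^2T)$ and $\alpha(B)\le C_1\exp(-C_2T^{\eta/2})$. Hence $\mathbb P(\sum V_i>y)\le Ce^{v_0x^2-y}=Ce^{-x^2}$. The same argument applies to the even blocks and to $-S$, so

$$
\mathbb P\big(|S|>2(v_0+1)x\big)\le Ce^{-x^2}+O(T^{-D}),\qquad1\le x\le\log T. \tag{A.3}
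$$

Integrating (A.3) bounds the part of $\mathbb E|S|^q$ where $|S|\le2(v_0+1)\log T$. The rest is bounded by the Cauchy–Schwarz inequality, using $\|S\|_{2q}\le C\sqrt T$ and (A.3) with $x=\log T$ and $D\ge q$.

Finally, take $x=\sqrt{2\log T}$ and $K_0=2\sqrt2(v_0+1)$. Then
$$
\mathbb E\big(|S|-K_0\sqrt{\log T}\big)_+^2\le\|S\|_4^2\;\mathbb P\big(|S|>K_0\sqrt{\log T}\big)^{1/2}\le C/T.\qquad\square
$$

The second lemma is needed only for the estimated mean.

**Lemma A.2.** *Suppose that (A2) holds. Then, for real $a_{tv}$,*
$$
\Big\|\sum_{t,v}a_{tv}Y_tY_v\Big\|_2\le C\sum_t\max_v|a_{tv}|+C\Big(\sum_{t,v}a_{tv}^2\Big)^{1/2}.
$$

**Proof.** For $t_1\le\dots\le t_4$, the moment $\mathbb EY_{t_1}Y_{t_2}Y_{t_3}Y_{t_4}$ is the covariance of the first factor with the product of the others. The same holds for the last factor. The geometric mean of the two resulting bounds from (A.1) is $C\varrho^{t_2-t_1}\varrho^{t_4-t_3}$, where $\varrho=e^{-C_2/4}$. Thus, for arbitrary indices,
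$$
|\mathbb EY_tY_vY_{t'}Y_{v'}|\le C\big(\varrho^{|t-v|+|t'-v'|}+\varrho^{|t-t'|+|v-v'|}+\varrho^{|t-v'|+|v-t'|}\big).
$$
Multiply by $|a_{tv}a_{t'v'}|$ and sum. The first term contributes at most $C(\sum_t\max_v|a_{tv}|)^2$. Each of the others contributes at most $C\sum a_{tv}^2$, since $2|a_{tv}a_{t'v'}|\le a_{tv}^2+a_{t'v'}^2$. $\square$

## Appendix B. Proofs of the results

**Proof of Lemma 2.1.** For fixed $h$, each value of $t^-$ or $t^+$ is taken on a $u$-interval of length at most $1/T$.

(i) Integrating over these intervals gives
$$
\sqrt T\,\langle F,Z_h\rangle=\sum_ta_t\,(Y_tY_{t+h}-\mathbb EY_tY_{t+h}),\qquad\sum a_t^2\le1,\quad\max|a_t|\le CT^{-\delta/2}.
$$
Split the sum according to the residue of $t$ modulo $1+|h|$. Within one class, terms that are $k$ places apart depend on observations at least $k$ time units apart. Each class therefore satisfies (A2) with constants independent of $h$. Apply Lemma A.1 to each class and add the $1+|h|$ bounds, using Minkowski's inequality and the subadditivity of $z\mapsto z_+$.

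(ii) By (2.1) and Lemma A.1 with $\eta=1/4$, we have $\|e_t\|_q\le CT^{-1/4}$ for all $q$. Hölder's inequality gives the first claim. It also shows that $e_{t^-}e_{t^+}$ contributes $O(T^{-1/2})$ to the second.

Each of the two cross terms contributes a sum $\sum_ta_tY_te_{t\pm h}$ with $\sum|a_t|\le1$ and $\sum a_t^2\le1/(Tw)$. Insert (2.1). Apply (A.2) to the part with $\mathbb Ee_{t\pm h}$, and Lemma A.2 with $a_{tv}=a_tW_{t\pm h,v}$ to the rest. This bounds the norm by
$$
C\big(T^{-1/2}+T^{-1/4}(Tw)^{-1/2}\big)\le C\big(T^{-1/2}+(Tw)^{-1}\big).
$$

(iii) If both $t^\pm$ lie in $\{1,\dots,T\}$, then
$$
\mathbb EY_{t^-}Y_{t^+}=\int_{-\pi}^\pi A^o_{t^+,T}(\lambda)\overline{A^o_{t^-,T}(\lambda)}\,e^{\mathrm ih\lambda}\,d\lambda.
$$
Since $|t^\pm-uT|\le1+|h|$, (A1) gives $|B_h(u)|\le C(1+|h|)/T$. The remaining $u$ form a set of measure at most $C(1+|h|)/T$. As $|B_h|\le C$ everywhere, the claim follows. $\square$

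**Proof of Lemma 3.1.** For all $\theta\in\Theta$,

$$
|c_h(\theta)-c_h(\theta_0(u))|+|\nabla c_h(\theta)-\nabla c_h(\theta_0(u))|\le C\Gamma_h|\theta-\theta_0(u)|. \tag{B.1}
$$

Inside the ball of (A4)(ii) this is the mean value theorem, and outside it follows from the definition of $\Gamma_h$. Further,

$$
L(u,\theta)-L(u',\theta)=\sum_hc_h(\theta)\,\{r_h(u)-r_h(u')\}. \tag{B.2}
$$

Write $\theta=\theta_0(u)$ and $\theta'=\theta_0(u')$. Adding the lower bounds of (A4)(iii) at $u$ and at $u'$ gives
$$
c|\theta-\theta'|^2\le\sum_h\{c_h(\theta')-c_h(\theta)\}\{r_h(u)-r_h(u')\}\le C|\theta-\theta'|\,|u-u'|.
$$
So $\theta_0$ is Lipschitz. By (A4)(ii) and (iii), $\nabla L(u,\theta_0(u))=0$ and the eigenvalues of $H(u)$ lie between two positive constants. By (A4)(iv) and (B.2), differentiated twice, $H$ is Lipschitz. Hence so is $H^{-1}$, and (B.1) gives the claim on $\omega_h$. $\square$

**Proof of Theorem 3.1.** Fix one interval $\Delta=[u_0,u_0+w]$. For functions on $\Delta$ write
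$$
\operatorname{av}F=\frac1w\int_\Delta F,\qquad|F|_*=\sup|F|+w\operatorname{Lip}(F).
$$
The norm $|\cdot|_*$ is submultiplicative. Since all norms on $\mathcal S$ are equivalent, rescaling gives

$$
|v|_*^2\le C\operatorname{av}|v|^2,\qquad v\in\mathcal S_\Delta. \tag{B.3}
$$

(i) *One random variable controls the noise.* Put
$$
I_h(x)=\frac1w\int_{u_0}^x\varepsilon_h,\qquad\rho=\sum_h\Gamma_h\big(|I_h(u_0+w)|+\operatorname{av}|I_h|\big).
$$
For Lipschitz $F$, integration by parts gives
$$
\operatorname{av}(F\varepsilon_h)=F(u_0+w)I_h(u_0+w)-\int_\Delta F'I_h.
$$
Hence, for any functions $F_h$ and any $D\ge0$, random or not,

$$
|F_h|_*\le D\,\Gamma_h\ \text{ for all }h\quad\Longrightarrow\quad\Big|\sum_h\operatorname{av}(F_h\varepsilon_h)\Big|\le D\rho. \tag{B.4}
$$

Apply Lemma 2.1(i) with $F=w^{-1/2}1_{[u_0,x]}$, together with the first claim of Lemma 2.1(ii) and Lemma 2.1(iii). This yields $\|I_h(x)\|_q\le C(1+|h|)(n^{-1/2}+T^{-1/4})$. Since $w\le CT^{-1/4}$, Minkowski's inequality and (A4)(i) give

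$$
\|\rho+w\|_q\le C\big(n^{-1/2}+T^{-1/4}\big). \tag{B.5}
$$

(ii) *The fit is close to a constant.* Write $g=g_\Delta$, $\vartheta=\theta_0(u_0)$ and $d=|g-\vartheta|_*$. By Lemma 3.1, $|\theta_0-\vartheta|\le Cw$ on $\Delta$. Since $\vartheta$ is constant, $w\sup|g'|\le d$. Thus (B.1) and the chain rule give

$$
|c_h(g)-c_h(\vartheta)|_*+|\nabla c_h(g)-\nabla c_h(\vartheta)|_*\le C\Gamma_hd. \tag{B.6}
$$

The constant $\vartheta$ is a competitor in (3.2). By (B.4) and (B.6),
$$
\operatorname{av}\{L(\cdot,g)-L(\cdot,\vartheta)\}\le-\sum_h\operatorname{av}\big(\{c_h(g)-c_h(\vartheta)\}\varepsilon_h\big)\le C\rho d.
$$
By (A4)(iii), the left side is at least $c\operatorname{av}|g-\theta_0|^2-Cw^2$. By (B.3), applied to $g-\vartheta$, it is therefore at least $cd^2-Cw^2$. It follows that

$$
d\le C(\rho+w). \tag{B.7}
$$

(iii) *Linearization.* Let $\zeta^*=\sum_h\omega_h\varepsilon_h$. We claim that, for every realization and every $v\in\mathcal S_\Delta$ with $|v|_*\le1$,

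$$
\big|\operatorname{av}\{v\,(g-\theta_0-\zeta^*)\}\big|\le C(\rho+w)^2. \tag{B.8}
$$

By (B.7), there is a constant $\eta_1>0$ such that $\rho+w\le\eta_1$ implies $\sup_\Delta|g-\theta_0|<\eta_0$. If $\rho+w>\eta_1$, then (B.8) is immediate: its left side is at most $C(1+\rho)$, by compactness of $\Theta$, Lemma 3.1 and (B.4).

Otherwise $g$ takes its values in the interior of $\Theta$. Differentiating (3.2) in the direction $v$, in each component, gives

$$
\operatorname{av}\{v\,\nabla L(\cdot,g)\}+\sum_h\operatorname{av}\{v\,\nabla c_h(g)\,\varepsilon_h\}=0. \tag{B.9}
$$

Put $H_0=H(u_0)$. By (A4)(iv) and Lemma 3.1,
$$
\nabla L(u,g(u))=H_0\{g(u)-\theta_0(u)\}+O\big((d+w)^2\big).
$$
Since $H_0\omega_h(u_0)=-\nabla c_h(\vartheta)$, we also have
$$
\nabla c_h(g)+H_0\omega_h=\{\nabla c_h(g)-\nabla c_h(\vartheta)\}+H_0\{\omega_h-\omega_h(u_0)\}.
$$
By (B.6) and Lemma 3.1, the right side has $|\cdot|_*$-norm at most $C\Gamma_h(d+w)$. Inserting both relations into (B.9) and using (B.4), we obtain
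$$
H_0\operatorname{av}\{v\,(g-\theta_0-\zeta^*)\}=O\big((d+w)^2+\rho(d+w)\big).
$$
Together with (B.7), this proves (B.8).

(iv) *Summation.* By (B.3), $|\phi_{j^*,k}|_*\le Cw^{-1/2}$ on $\Delta(k)$. So (B.8) and (B.5) with $q=4$ give
$$
\big\|\tilde\alpha_{j^*,k}-\langle\phi_{j^*,k},\theta_0+\zeta^*\rangle\big\|_2\le Cw^{1/2}\big(n^{-1}+T^{-1/2}\big).
$$
Now $\zeta^*-\zeta=\sum_h\omega_hM_h+\sum_h\omega_hB_h$. By Lemma 2.1(ii), $\langle\phi_{j^*,k},\sum_h\omega_hM_h\rangle$ obeys the same bound as in the last display. Squaring and summing over the $O(1/w)$ values of $k$ gives $O(n^{-2}+T^{-1})$ for both contributions to $\mathbb E\|R\|^2$. Finally, Lemma 2.1(iii) yields
$$
\Big\|P\sum_h\omega_hB_h\Big\|\le C\sum_h\Gamma_h\|B_h\|\le CT^{-1/2}.\qquad\square
$$

**Proof of Theorem 4.1.** We drop the component index $i$ and write $\lambda=\lambda_T$.

(i) *A deterministic inequality.* Both thresholding rules satisfy, for all real $y$ and $\beta$,

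$$
|\delta^{(\cdot)}(y,\lambda)-\beta|\le3\min\{|\beta|,\lambda\}+6\big(|y-\beta|-\lambda/4\big)_+. \tag{B.10}
$$

The left side is always at most $\lambda+|y-\beta|$. This suffices if $|y-\beta|\ge\lambda/2$, and also if $|y-\beta|<\lambda/2<|\beta|$. In the remaining case $|y|<\lambda$, and the left side equals $|\beta|$.

(ii) *The noise.* Let $\beta_{j,k}$, $z_{j,k}$ and $R_{j,k}$ be the inner products of $\psi_{j,k}$ with $\theta_0$, $\zeta$ and $R$. By Theorem 3.1, the empirical coefficient at a level $j<j^*$ is $\beta_{j,k}+z_{j,k}+R_{j,k}$.

We have $z_{j,k}=\sum_h\langle\psi_{j,k}\omega_h,Z_h\rangle$. By (3.1) and Lemma 3.1, $\psi_{j,k}\omega_h$ is $C\Gamma_h$ times a function admitted in Lemma 2.1(i). Summing over $h$, we get
$$
\big\|(|z_{j,k}|-\lambda/4)_+\big\|_2\le C/T,
$$
provided that $K\ge4CK_0\sum_h(1+|h|)\Gamma_h$. Likewise $\|\langle\phi_{l,k},\zeta\rangle\|_2\le CT^{-1/2}$.

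Parseval's identity, (B.10) and the inequality
$$
(|z_{j,k}+R_{j,k}|-\lambda/4)_+\le(|z_{j,k}|-\lambda/4)_++|R_{j,k}|
$$
now give

$$
\mathbb E\|\hat\theta-\theta_0\|^2\le C\Big(\frac1T+\frac{2^{j^*}}{T^2}+\mathbb E\|R\|^2+\sum_{j,k}\min\{\beta_{j,k}^2,\lambda^2\}\Big)+\sum_{j\ge j^*}\sum_k\beta_{j,k}^2. \tag{B.11}
$$

The first three terms are $O(T^{-1}+n^{-2})$.

(iii) *The two sums.* Let $p'=\min\{p_i,2\}$. By Hölder's inequality, (4.1) holds with $p'$ in place of $p_i$. As $\min\{\beta^2,\lambda^2\}\le\lambda^{2-p'}|\beta|^{p'}$,
$$
\sum_k\min\{\beta_{j,k}^2,\lambda^2\}\le C\,2^j\lambda^2\min\big\{1,\,(\lambda2^{j(m+1/2)})^{-p'}\big\}.
$$
Since $p'(m+1/2)>1$, these bounds decay geometrically on both sides of the level at which $2^j\asymp\lambda^{-2/(2m+1)}$. Their sum is $O(\lambda^{4m/(2m+1)})$, which is the first term of the theorem.

Further, $\sum_k\beta_{j,k}^2\le\|(\beta_{j,k})_k\|_{\ell_{p'}}^2\le C2^{-2js_i}$. Since $\theta_0$ is Lipschitz and $\int\psi_{j,k}=0$, we also have $|\beta_{j,k}|\le C2^{-3j/2}$, so that $\sum_k\beta_{j,k}^2\le C2^{-2j}$. The last sum in (B.11) is therefore $O(2^{-2j^*\max\{s_i,1\}})$. $\square$

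**Proof of Proposition 4.1.** (i) *The model.* The process satisfies (A1) and (A2), with $f\equiv1/(2\pi)$. Put $\chi(\theta)=2+\theta|\theta|^{2a}$, which is of class $C^4$. Then $c_0=2\pi\chi$, $c_{\pm1}=2\pi\theta$, and all other $c_h$ vanish. Up to an additive constant, $L(u,\theta)/(2\pi)$ equals
$$
\Lambda(\theta)=\chi(\theta)-\frac1{2\pi}\int_{-\pi}^\pi\log\big(\chi(\theta)+2\theta\cos\lambda\big)\,d\lambda.
$$
Differentiating and expanding the integrand gives

$$
\Lambda'(\theta)=\tfrac12\theta+\tfrac38\theta^3+(a+\tfrac12)|\theta|^{2a}+O(|\theta|^{2a+1}). \tag{B.12}
$$

Thus $\Lambda'(0)=0$, and $1/4\le\Lambda''\le1$ on $[-\tau,\tau]$ for small $\tau$. This proves the first assertion.

(ii) *Expansion of one fit.* Consider any interval $\Delta=[u_0,u_0+w]$ other than the first and the last. On it, since $X_t^2=1$,
$$
\varepsilon_0=M_0,\qquad\varepsilon_{\pm1}=Z_1+M_1,\qquad Z_1(u)=X_{\lfloor uT\rfloor}X_{\lfloor uT\rfloor+1}.
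$$
Let $\Pi$ be the orthogonal projection onto $\mathcal S_\Delta$. Since $Q$ is bounded, $\sup|\Pi F|\le C\operatorname{av}|F|$. Put
$$
g=g_\Delta,\qquad G=-4\Pi Z_1,\qquad d_0=\sup|g|,\qquad\bar M=\operatorname{av}(|M_0|+|M_1|).
$$
If $d_0<\tau$, then (B.9) holds and reads $\Pi\{\Lambda'(g)+\chi'(g)M_0+2Z_1+2M_1\}=0$. By (B.12),

$$
g=G-\Pi\big\{4M_1+\tfrac34g^3+(2a+1)|g|^{2a}\big\}+O\big(d_0^{2a}(d_0+\bar M)\big) \tag{B.13}
$$

uniformly on $\Delta$. If $d_0=\tau$, then (B.13) holds trivially, because every term is $O(1+\bar M)$.

Our assumptions give $T^{-1/4}=o(n^{-a/2})$. So (B.5), (B.7) and Lemma 2.1(ii) yield $\|d_0\|_q\le Cn^{-1/2}$ and $\|\bar M\|_q\le CT^{-1/4}$. The error term in (B.13) thus has expectation $O(n^{-a-1/2})$. Moreover, (B.13) implies $|g-G|\le C(\bar M+d_0^2)$, whence

$$
\|g(u)-G(u)\|_q\le C(T^{-1/4}+n^{-1})=o(n^{-a/2}). \tag{B.14}
$$

(iii) *Expectations.* Write $x=2^{j^*}(u-u_0)$. The products $X_tX_{t+1}$ are independent symmetric signs, and $-G(u)/4$ is a linear combination of them. Its weights are the integrals of $Q(x,\cdot)$ over consecutive cells of length $1/n$, cut off at the ends of $[0,N+1]$. They are $O(1/n)$, and their squares sum to
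$$
n^{-1}\Big(\int Q(x,y)^2\,dy+o(1)\Big)=n^{-1}\big(Q(x,x)+o(1)\big).
$$
By symmetry, $\mathbb EG=\mathbb EG^3=0$. All moments of $\sqrt n\,G(u)$ are bounded, by (B.14) and the bound on $d_0$. The central limit theorem therefore gives, uniformly in $u$ and $\Delta$,
$$
(2a+1)\,\mathbb E|G(u)|^{2a}=\big(C_aQ(x,x)^a+o(1)\big)n^{-a},\qquad C_a=(2a+1)\,16^a\,\mathbb E|\mathcal N(0,1)|^{2a}.
$$
By (B.14) and Hölder's inequality,
$$
\mathbb Eg^3=o(n^{-1-a/2}),\qquad\mathbb E|g|^{2a}-\mathbb E|G|^{2a}=o(n^{-(a-1/2)-a/2}).
$$
Both are $o(n^{-a})$, since $1\le a<2$. By (2.1) and independence, also $\mathbb EM_1=O(T^{-1/2})=o(n^{-a})$.

Let $\phi_{j^*,k}$ be the interior function with support $\Delta$. Integrate (B.13) against it, use $\Pi\phi_{j^*,k}=\phi_{j^*,k}$, and take expectations. This gives
$$
\mathbb E\tilde\alpha_{j^*,k}=-2^{-j^*/2}\big(C_a\kappa(a)+o(1)\big)n^{-a}
$$
uniformly over all but a bounded number of $k$.

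(iv) *The global bias.* Thresholding does not change the integral, so
$$
\int_0^1\hat\theta=\sum_k\tilde\alpha_{j^*,k}\int_0^1\phi_{j^*,k}.
$$
Interior functions have integral $2^{-j^*/2}$. The exceptional $k$ contribute $O(2^{-j^*})=O(n/T)=o(n^{-a})$. Hence
$$
\mathbb E\int_0^1\hat\theta=-\big(C_a\kappa(a)+o(1)\big)n^{-a},
$$
and the claim follows from $\mathbb E\|\hat\theta\|^2\ge(\mathbb E\int\hat\theta)^2$. $\square$

**Proof of Corollary 4.2.** The function $Q(x,x)$ is continuous, and it is at least $1/(N+1)$ because $\mathcal S$ contains the constants. So $\kappa$ is an entire function of $a$. Since $\kappa(0)=\int\phi=1$, its zeros are isolated.

Choose $a\in(3/2,2)$ with $\kappa(a)\ne0$ and $2a\gamma<2m/(2m+1)$. Since $n\asymp T^\gamma$, Proposition 4.1 applies, and the risk is at least $cT^{-2a\gamma}$. On the other hand, $\theta_0\equiv0$ belongs to every Besov ball. For the indices $(m,2,2)$ we have $s=m$, and the right side of (1.1) is $O((\log T/T)^{2m/(2m+1)})=o(T^{-2a\gamma})$. $\square$
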